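# A Sharp Accuracy Threshold for Accelerating Inexact Tensor Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate the steps of a tensor method of order $p\ge1$ must be, relative to the progress they make, for momentum to accelerate the method. The setting is composite convex minimization with a Lipschitz objective. A step is called a $c$-step if its residual in the value of the model is at most $c$ times the decrease of the objective. For every fixed $c>0$, however small, any deterministic method that accesses the objective through such steps needs $\Omega(\varepsilon^{-1/p})$ of them, so the basic monotone method is optimal. If $c=o(1/\ln\frac1\varepsilon)$, then $\varepsilon^{-2/(3p+1)-o(1)}$ steps are enough, which is the optimal exponent for exact steps. For $c=(\ln\frac1\varepsilon)^{-\theta}$, the exponent jumps from $1/p$ to $2/(3p+1)$ at $\theta=1$.

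## 1. Introduction

### 1.1 Motivation

A tensor method minimizes a regularized Taylor model at each iteration. This is usually done by an auxiliary solver, which has to be stopped at some point. Doikov & Nesterov (2020) found a simple stopping rule: make the residual in the value of the model a fixed fraction of the most recent decrease of the objective. With this rule, their monotone method keeps the complexity $O(\varepsilon^{-1/p})$ of its exact version. They also introduced a *primal* scheme, which only aggregates points and takes tensor steps from them.

Their accelerated scheme is of a different kind. It builds auxiliary objectives and minimizes each of them to a polynomially small residual. With exact steps, on the other hand, the optimal complexity is $\Theta(\varepsilon^{-2/(3p+1)})$. This raises the question studied here: *how small must the ratio of the residual to the progress be for a primal method to reach this exponent?*

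We show that no constant ratio permits any improvement of the exponent $1/p$, while a ratio slightly below $1/\ln\frac1\varepsilon$ permits the full improvement.

### 1.2 Related Work

The lower bound $\Omega(\varepsilon^{-2/(3p+1)})$ is due to Arjevani et al. (2019) and Nesterov (2021). It was matched by Kovalev & Gasnikov (2022) and Carmon et al. (2022a). Both papers follow Monteiro & Svaiter (2013), whose scheme tolerates a constant relative error because it corrects the step with a true gradient or a certified approximate subgradient. A residual in function value provides no such vector. Doikov (2026) gave a primal Newton method with the rate $O(1/k^3)$.

Accelerated methods based on residuals in function value ask for polynomially small tolerances (Schmidt et al., 2011; Lin et al., 2015; Doikov & Nesterov, 2020). Carmon et al. (2022b) relax this by randomization, using a solver that can be warm-started repeatedly on the same subproblem. Requiring a fixed fraction of the best model decrease is standard for methods without acceleration (Conn et al., 2000; Lee & Wright, 2019).

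The closest lower bounds concern first-order methods. Garber (2026) rules out acceleration under quadratic growth for weak proximal oracles, which need not approximate the minimum of the subproblem. For gradients with relative error $\alpha$, Vasin & Gasnikov (2026) prove a lower bound with the exponent $\pi/(2(\pi-\arcsin\alpha))$. It tends to the optimal value $1/2$ as $\alpha\to0$, whereas the exponent in our lower bound does not depend on the accuracy. The upper bound of Vasin et al. (2026) in that model keeps the accelerated rate for polynomially small $\alpha$, which is not enough for our purpose.

### 1.3 Contributions

Let $c$ be the admissible ratio of the residual to the progress. The following results hold for every order $p\ge1$.

- **The rule $c=\mathrm{const}$.** Every deterministic primal method needs $\Omega(\varepsilon^{-1/p})$ steps (Theorem 1). The exponent stays equal to $1/p$ as long as $c\ge C\ln\ln\frac1\varepsilon/\ln\frac1\varepsilon$.
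- **The rule $c=c_0/\ln\frac1\varepsilon$.** For every $\eta>0$ there is $c_0>0$ for which Algorithm 2 needs $\tilde O(\varepsilon^{-2/(3p+1)-\eta})$ steps (Theorem 2). The bound is in terms of the initial distance to the solution.
- **The threshold.** These bounds locate the critical accuracy up to a factor $\ln\ln\frac1\varepsilon$ and give the exact exponent on both sides of it (Theorem 3).

### 1.4 Contents

Section 2 fixes the notation. Section 3 defines the inexact steps and states the lower bound. Section 4 presents the accelerated method. Section 5 combines the two results. The longer proofs are in the supplementary material.

## 2. Notation

Let $\mathbb E$ be a finite-dimensional Euclidean space. We consider the problem
$$\min_{x\in\mathbb E}\bigl\{F(x)= f(x)+\psi(x)\bigr\},$$
where $f,\psi:\mathbb E\to\mathbb R$ are convex and $f$ is $p$ times differentiable. We fix a solution $x^*$ and put $F^*=F(x^*)$. For the starting point $x_0$, let
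$$R\ge\|x_0-x^*\|,\qquad D=\sup\{\|x-x^*\|:F(x)\le F(x_0)\}.$$

The Moreau envelope is $F_s(y)=\min_x\{F(x)+\frac1{2s}\|x-y\|^2\}$. The minimum is attained at $x_+=y-s\nabla F_s(y)$, we have $\nabla F_s(y)\in\partial F(x_+)$, and $\nabla F_s$ is $\frac1s$-Lipschitz. We denote the Fenchel conjugate of $F_s$ by $\Theta_s$. Recall that $(F_s)_t=F_{s+t}$ and $\Theta_{s+t}=\Theta_s+\frac t2\|\cdot\|^2$.

We write $a\lesssim b$ if $a\le Cb$ with a constant $C$ that depends only on $p$.

## 3. Tensor Steps with Relative Accuracy

### 3.1 The Model and the Step

**Assumption 1.** The derivative $D^pf$ is $L_p$-Lipschitz, and $F$ is $M$-Lipschitz.

For example, $f$ may be the logistic loss or the log-sum-exp function, and $\psi$ may be any norm.

Let $f_{p,y}$ be the Taylor polynomial of $f$ of degree $p$ at $y$. For $H\ge pL_p$ and $s\in(0,+\infty]$, put
$$\Omega_{H,s}(y;x)=f_{p,y}(x)+\psi(x)+\frac{H\|x-y\|^{p+1}}{(p+1)!}+\frac{\|x-y\|^2}{2s}.$$
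For $s=+\infty$ this is the model used by Doikov & Nesterov (2020). A finite $s$ only adds damping. By Taylor's formula,
$$0\le\Omega_{H,s}(y;x)-F(x)-\frac{\|x-y\|^2}{2s}\le\frac{(H+L_p)\|x-y\|^{p+1}}{(p+1)!}.\tag{1}$$

**Definition 1.** For $c\in(0,1]$, a point $T$ is a *$c$-step* from $y$ if
$$\boxed{\;\Omega_{H,s}(y;T)-\min_x\Omega_{H,s}(y;x)\le c\,\bigl(F(y)-F(T)\bigr).\;}\tag{2}$$

Doikov & Nesterov (2020) use the progress of the preceding step in the right-hand side. We use that of the same step, since a general method could turn the delayed rule into an almost exact one by first making a deliberately tiny move.

By (1), condition (2) follows from
$$\Omega_{H,s}(y;T)-\min_x\Omega_{H,s}(y;x)\le c\,\bigl(F(y)-\Omega_{H,s}(y;T)\bigr),\tag{3}$$
which says that $T$ achieves the fraction $1/(1+c)$ of the best model decrease. Our upper bounds need only (2), and our lower bounds hold under (3).

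**Example 1.** The error of a $c$-step can exceed the length of the exact step by any factor. Let $p=1$, $f=0$, $\psi(x)=|x^{(1)}|$, $H=1$, $s=+\infty$, and $y=(r,0)$ with $0<r\le1$. The exact step goes to the origin and has length $r$. The point $(0,\sqrt{2cr})$ is a $c$-step.

### 3.2 Primal Methods

**Definition 2.** A *primal method* is a deterministic procedure that knows $x_0$, $f$ and the parameters of the problem class. At each call it chooses $y\in\mathbb E$, $H\ge pL_p$ and $s$. It receives some $c$-step $T$ from $y$, together with $F(y)$ and $F(T)$. After the last call it outputs an arbitrary point $\bar x$.

This class allows any form of momentum, averaging and restarts, with adaptive coefficients and unlimited memory.

**Theorem 1.** *There is a constant $C=C(p)$ with the following property. Let $c\in(0,1]$, $N\ge2$ and $L_p,R>0$. For every primal method making $N$ calls, there are a problem satisfying Assumption 1, with*
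$$\|x_0-x^*\|=R,\qquad D\le\frac{CR}{c},\qquad M\le\frac{L_pR^p}{N^{p-1/2}}\Bigl(\frac{C\ln N}{c}\Bigr)^{C/c},$$
*and answers satisfying (3), such that*
$$F(\bar x)-F^*\ge\frac{L_pR^{p+1}}{4^{p+1}\,p!\,N^p}.$$

In particular, $M\le L_pR^p$ when $c\ge C'\ln\ln N/\ln N$ and $N$ is large.

The hard problem has one useful coordinate. The others carry absolute-value penalties with geometrically growing slopes. Each answer makes a tiny error in the steepest coordinates, and extrapolation turns this error into a penalty. Any step that reduces the penalty may pass it on to flatter coordinates, slightly amplified. After enough levels, the accumulated error cancels the extrapolation.

The accelerated scheme of Doikov & Nesterov (2020) lies outside Definition 2, because it modifies the objective by a regularizer centered away from the base point of the step. Theorem 1 shows that, for a constant $c$, no choice of momentum can replace such a modification.

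## 4. Acceleration

The method has two layers. The first converts $c$-steps into estimates of $\nabla F_S$ with a small constant relative error. The second accelerates in the presence of such errors. Throughout this section, $H=pL_p$.

### 4.1 From Function Values to Distances

For a $c$-step $T$ from $y$ with $s<+\infty$, put $\varrho=\sqrt{s(F(y)-F(T))}$. We call the step *short* if $Hs\varrho^{p-1}\le c$.

**Lemma 1.** *Let $c\le1/80$. Then $\|T-y\|\le2\varrho$. If the step is short, then for all $x$*
$$4s\bigl(F(T)-F(x)\bigr)+(1-10c)\|T-x\|^2\le2s\bigl(F(y)-F(x)\bigr)+\|y-x\|^2.\tag{4}$$

**Proof.** Let $\Psi(x)=F(x)+\frac1{2s}\|x-y\|^2$, and let $x_+$ be its minimizer. By (1) and (2), for all $z$,
$$\Psi(T)\le\Psi(z)+\frac{2H\|z-y\|^{p+1}}{(p+1)!}+\frac{c\varrho^2}s.\tag{5}$$
Taking $z=y$ gives the first claim.

We show that $\Psi(T)-\Psi(x_+)\le10c\varrho^2/s$ for a short step. If $\varrho=0$, then $T=y$, and (5) with convexity shows that $y$ minimizes $\Psi$. Otherwise, take $z\in[T,x_+]$ at the distance $\min\{\varrho,\|T-x_+\|\}$ from $T$. Then $\|z-y\|\le3\varrho$, and $z$ minimizes $\Psi$ on $[T,z]$. Hence
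$$\frac{\|T-z\|^2}{2s}\le\Psi(T)-\Psi(z)\le9H\varrho^{p+1}+\frac{c\varrho^2}s\le\frac{10c\varrho^2}s.$$
Thus $\|T-z\|<\varrho$, which means $z=x_+$.

Now compare $T$ with $T+10c(x-T)$. Strong convexity of $\Psi$ gives
$$\Psi(T)+\frac{1-10c}{2s}\|T-x\|^2\le\Psi(x)+F(y)-F(T),$$
and (4) follows. $\square$

Inequality (4) telescopes when $s$ is doubled at each step. Over $J$ steps we lose a factor $1+O(cJ)$, and this is the source of the logarithm in the threshold. We alternate such sweeps with averaging toward the initial point, as in Halpern (1967) and in the averaging method of Doikov & Nesterov (2020).

> **Algorithm 1.** $\mathrm{Prox}(y,S)$, with parameters $\lambda,J,K$.
>
> 1. Set $z:=y$ and $s_j:=2^{j-J-1}\lambda S$ for $0\le j\le J$.
> 2. Repeat $K$ times:
>    - Set $z_0:=z$.
>    - For $j=1,\dots,J$, compute a $c$-step $z_j$ from $z_{j-1}$ with $s=s_j$. If it is not short, return *failure*.
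>    - Set $z:=(z_J+\lambda y)/(1+\lambda)$.
> 3. Return $u:=(y-z)/S$.

**Lemma 2.** *Let $\zeta>0$, $0<\lambda\le\frac14$, $J\ge1$, and*
$$2^J\ge\frac M{\lambda\zeta},\qquad cJ\le\frac\lambda{80},\qquad(1+\lambda)^{-K}\le\lambda.\tag{6}$$
*Put $G=\|\nabla F_S(y)\|+\zeta$. If Algorithm 1 fails, then $HS(2SG)^{p-1}>c$. Otherwise, its output and its last step satisfy*
$$\|u-\nabla F_S(y)\|^2\le3\lambda G^2,\qquad F(z_J)-F^*\le G\|y-x^*\|+\frac{SG^2}\lambda.$$

### 4.2 The Recursive Scheme

When Algorithm 1 fails, we estimate $\nabla F_S(y)$ by minimizing $F_s(x)+\|x-y\|^2/(2(S-s))$ with a smaller $s$, in the spirit of Güler (1992).

We make $n$ steps of the fast gradient method (Nesterov, 1983). They are followed by $n$ steps with decreasing momentum, modeled on the methods for small gradients of Kim & Fessler (2021) and Lee et al. (2021). Such a concatenation appears in Nesterov et al. (2021).

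Fix integers $m\ge6$ and $n\ge m^4$, and put $t=n^2/m$, $h=1/10$ and $\ell_i=2n+m-i$. Define
$$\begin{aligned}
A_i&=\frac{(i+1)^2}{4n^4},&\beta_i&=\frac{i-2}{i+1}&&(1\le i\le n),\\
A_i&=\frac1{\ell_i(\ell_i+1)},&\beta_i&=\frac{\ell_i}{\ell_i+3}&&(n<i\le2n),
\end{aligned}$$
with the exception $\beta_{n+1}=0$. Let $A=\sum_iA_i$ and $w_i=A_i/A$. Then $\frac1{2m}\le A\le\frac2m$.

> **Algorithm 2.** $\mathrm{Grad}(y,a,S)$, where $a$ is a guess for $\nabla F_S(y)$.
>
> 1. Run $\mathrm{Prox}(y,S)$. If it does not fail, return its output.
> 2. Set $s:=S/(1+t)$ and $z_{-1}:=z_0:=y-tsa$.
> 3. For $i=1,\dots,2n$:
>    - $y_i:=z_{i-1}+\beta_i(z_{i-1}-z_{i-2})$ and $a_i:=(y-y_i)/(ts)$,
>    - $u_i:=\mathrm{Grad}(y_i,a_i,s)$,
>    - $z_i:=y_i-hs(u_i-a_i)$.
> 4. Return $u:=\sum_iw_iu_i$.

The method makes the single call $\mathrm{Grad}(x_0,0,S_0)$. It outputs the computed $c$-step with the smallest value of $F$.

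**Theorem 2.** *For every $p\ge1$ and $\eta>0$ there are $c_0,C>0$, depending only on $p$ and $\eta$, with the following property. Let Assumption 1 hold, let $\mathcal L=\ln(2+MR/\varepsilon)$, and let*
$$\boxed{\;c:=c_0/\mathcal L.\;}$$
*With the parameters given in Section C.3, and for any answers satisfying (2), the method finds $\bar x$ with $F(\bar x)-F^*\le\varepsilon$. The number of $c$-steps is at most*
$$C\,\mathcal L^2\Bigl(1+\frac{L_pR^{p+1}}\varepsilon\Bigr)^{\frac2{3p+1}+\eta}.$$

The main difficulty is to keep the errors from growing with the depth of the recursion. An error common to all the $u_i$ amounts to adding a linear function to $F$, so each level reacts only to the *variance* of the errors below it. These variances, summed over all levels, are bounded by the mean square error of Algorithm 1.

## 5. The Threshold

Let $\mathcal N_p(\varepsilon,c)$ be the least number of calls with which a primal method guarantees $F(\bar x)-F^*\le\varepsilon$ on all problems, in any dimension, with $L_p=M=1$ and $D\le1$.

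**Theorem 3.** *As $\varepsilon\to0$, the quantity $\mathcal N_p(\varepsilon,c)$ behaves as in Table 1, where $C=C(p)$ is large enough.*

**Table 1.** Complexity of primal methods.

| The rule for $c$ | $\mathcal N_p(\varepsilon,c)$ | Attained by |
|---|---|---|
| constant in $(0,1]$ | $\Theta(\varepsilon^{-1/p})$ | basic monotone method |
| $c\ge C\ln\ln\frac1\varepsilon\,/\ln\frac1\varepsilon$ | $\varepsilon^{-1/p+o(1)}$ | basic monotone method |
| $c=o(1/\ln\frac1\varepsilon)$ | $\varepsilon^{-2/(3p+1)+o(1)}$ | Algorithm 2 |

Suppose that the auxiliary solver starts at $y$ and is only known to halve its residual in each round. Then $(1+o(1))\log_2\ln\frac1\varepsilon$ rounds per step are necessary for any improvement of the exponent, and sufficient for the optimal one.

Several questions remain open. We do not know the complexity inside the $\ln\ln$ window between the last two rows. The lower bound uses a nonsmooth $\psi$, and it does not cover general randomized methods or values $H<pL_p$. The constants in Algorithm 2 are too large for practical use.

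---

# Supplementary Material

## A. Proof of Lemma 2

Put $g=\nabla F_S(y)$, $x_+=y-Sg$, $r=SG$, and $\mathcal B(z)=F(z)-F(x_+)-\langle g,z-x_+\rangle\ge0$. Within one sweep, consider
$$\begin{aligned}E_j&=4s_j\bigl(F(z_j)-F(x_+)\bigr)+\|z_j-x_+\|^2+4s_j^2\|g\|^2\\&=4s_j\mathcal B(z_j)+\|z_j-x_++2s_jg\|^2.\end{aligned}$$
The second expression gives $\|z_j-x_+\|^2\le2E_j+8s_j^2\|g\|^2$. If step $j$ is short, then (4) and $s_j=2s_{j-1}$ give
$$E_j\le E_{j-1}+10c\|z_j-x_+\|^2+3s_j^2\|g\|^2.$$
Hence $(1-20c)E_j\le E_{j-1}+4s_j^2\|g\|^2$.

By (6), we have $(1-20c)^{-J}\le1+\lambda/2$ and $2s_0M\le\lambda^2r$. Since $\|g\|\le M$,
$$E_0\le\bigl(\|z_0-x_+\|+2s_0M\bigr)^2\le\bigl(1+\tfrac\lambda4\bigr)\|z_0-x_+\|^2+\tfrac43\lambda^2S^2\zeta^2,$$
where we used the sharper form $2s_0M\le\lambda^2S\zeta$ and $\lambda\le\frac14$. Also, $\sum_j4s_j^2\le\frac43\lambda^2S^2$. Therefore, as long as all steps are short,
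$$E_j\le(1+\lambda)\|z_0-x_+\|^2+2\lambda^2r^2.\tag{7}$$

Since $2s_Jg=\lambda(y-x_+)$, the point $z$ obtained after the sweep satisfies $z-x_+=(z_J-x_++2s_Jg)/(1+\lambda)$. So
$$\|z-x_+\|^2\le\frac{\|z_0-x_+\|^2+2\lambda^2r^2}{1+\lambda}.$$
After $k$ sweeps, $\|z-x_+\|^2\le((1+\lambda)^{-k}+2\lambda)r^2$. For $k=K$ this is the bound on $u$. Together with (7), it also shows that $E_j\le2r^2$ before the first failure.

In particular, $F(z_J)-F(x_+)\le2r^2/(4s_J)=SG^2/\lambda$. Moreover, $F(x_+)-F^*\le\langle g,x_+-x^*\rangle\le G\|y-x^*\|$.

Finally, suppose that step $j$ is the first one that is not short. By Lemma 1,
$$\varrho^2\le s_j\mathcal B(z_{j-1})+s_j\|g\|\,\|z_j-z_{j-1}\|\le\tfrac12E_{j-1}+\lambda r\varrho\le r^2+\tfrac14r\varrho.$$
Thus $\varrho\le2r$, and $c<Hs_j\varrho^{p-1}\le HS(2r)^{p-1}$. $\square$

## B. Proof of Theorem 1

We first take $L_p=p!$, $R=4N$ and $x_0=0$. We set $f=0$, so every admissible model has the form $F(x)+\omega(\|x-y\|)$, where
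$$\omega(r)=\frac{a r^2}2+\frac{h r^{p+1}}{p+1},\qquad a\ge0,\quad h\ge1.$$
We have $2\omega(r)\le r\omega'(r)\le(p+1)\omega(r)$, and $\omega(\tau r)\ge\tau^2\omega(r)$ for $\tau\ge1$.

### B.1 The Objective

Let $\kappa=c/C_1\le\frac14$, with $C_1=C_1(p)$ large enough. Put
$$\ell=\lfloor\log_2N\rfloor+1,\qquad\gamma=(1-\kappa)^{-1/2},\qquad\nu_j=\frac{\kappa\gamma^j}{\sqrt\ell},\qquad b_j=\frac{2^j}\kappa.$$
Let $J$ be the least integer with $\nu_J\ge\sqrt\ell/\kappa$. Then $J\le1+\frac2\kappa\ln\frac\ell{\kappa^2}$, and $\nu_j\le\kappa^2b_j$ for all $j$.

We use the intervals of a binary indexed tree (Fenwick, 1994). For $1\le i\le N$, let $I_i=\{i-2^v+1,\dots,i\}$, where $2^v$ is the largest power of two dividing $i$. Every integer belongs to at most $\ell$ of these intervals. The maximal dyadic subintervals of $\{1,\dots,i\}$ are among them, and they form a partition $\mathcal D_i$ with at most $\ell$ members. Put $\mathcal D_0=\emptyset$.

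The variables are $t\in\mathbb R$ and a block $z^I\in\mathbb R^J$ for each of the $N$ intervals. Denote the coordinate vectors by $\mathbf e_t$ and $\mathbf e^I_j$. Define
$$\Pi_I=\sum_{j<J}b_j|z_j^I|+b_J\Bigl(z_J^I-\frac{2|I|}{\nu_J}\Bigr)_+,\qquad\Pi=\sum_I\Pi_I,\qquad F^0=|t-4N|+\Pi.$$
We call the linear function $Y_I=\sum_j\nu_jz_j^I$ the *load* of the block. Consider the subspaces
$$V_k=\Bigl\{\,t=\sum_{I\in\mathcal D_i}Y_I\ \text{ for all }k\le i\le N,\quad z^I=0\ \text{ if }\min I>k\,\Bigr\}.$$
They satisfy $\{0\}=V_0\subset V_1\subset\dots\subset V_N$. The vector
$$q_k=\mathbf e_t+\nu_J^{-1}\sum_{I\ni k}\mathbf e_J^I$$
belongs to $V_k$, and $\|q_k-\mathbf e_t\|\le\kappa$.

Since $\nu_j\le\kappa^2b_j$, we have $Y_I\le2|I|+\kappa^2\Pi_I$ and $\nu_Jz_J^I\le Y_I+\kappa^2\Pi_I$.

If $k+1\in I_i$, then $\mathcal D_k$ and $\mathcal D_i$ agree to the left of $I_i$. So, on $V_k$, the load of $I_i$ equals the total load of the members of $\mathcal D_k$ inside $I_i$. Their total length is at most $|I_i|-1$. Consequently, on $V_k$,
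$$t\le2k+\kappa^2\Pi,\qquad\nu_Jz_J^I\le2|I|-2+\kappa^2\Pi\quad\text{for }I\ni k+1.\tag{8}$$

For a linear isometry $U$ of this space into $\mathbb E$, the objective is
$$F(x)=\psi(x)=F^0(U^Tx)+\kappa\|x\|.$$

### B.2 One Step

**Lemma 3.** *Let $k<N$ and $\bar y=U^Ty\in V_k$. There is $d'\in V_{k+1}$, depending only on $k$, $\bar y$ and $\omega$, such that $T=y+Ud'$ satisfies (3).*

**Proof.** Let $d$ minimize $\Omega^0(d)=F^0(\bar y+d)+\omega(\|d\|)$. Put $r=\|d\|$ and $\pi=F^0(\bar y)-F^0(\bar y+d)$. Let $\bar r\le1$ be the solution of $\omega'(\bar r)=1$, so that $\omega(\bar r)\le\bar r/2$. We distinguish two cases.

- *Case A:* $\Pi(\bar y)\le1/\kappa$. By (8), increasing $t$ by $\bar r$ decreases $F^0$ by $\bar r$. Hence $\pi\ge\bar r/2$.
- *Case B:* $\Pi(\bar y)>1/\kappa$. All slopes $b_j$ exceed $1/\kappa$, so a move of length at most $\bar r$ decreases $\Pi$ by $\bar r/\kappa$. Hence $\pi\ge\bar r/(2\kappa)$.

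*The exact step.* Put $\hat s=(a+hr^{p-1})^{-1}$. The optimality condition is $-d/\hat s\in\partial F^0(\bar y+d)$, so $d$ acts by soft thresholding in each coordinate. Therefore
$$|d_j^I|\le\hat sb_j,\qquad\pi=|d_t|+\sum_I\pi_I,\qquad\text{where }\pi_I=\sum_jb_j|d_j^I|.$$
Also, $\omega'(|d_t|)\le|d_t|/\hat s\le1$, that is, $|d_t|\le\bar r$. Furthermore, $\pi\ge r^2/\hat s\ge2\omega(r)$, whence
$$F^0(\bar y)-\Omega^0(d)\ge\pi/2.\tag{9}$$

Define $\varrho$ by $\omega(\varrho)=\pi$. Then $\varrho\ge\max\{r,\bar r\}$, and so $\varrho\le\varrho\,\omega'(\varrho)\lesssim\pi$. On any ball of radius $O(\varrho)$ around the origin, the gradient of $\omega(\|\cdot\|)$ is $O(\pi/\varrho)$ and its Hessian is $O(\pi/\varrho^2)$.

Let $\sigma_I=\sum_j|d^I_j|$ and $\sigma^2=\sum_I\sigma_I^2$. We claim that
$$\sigma\lesssim\varrho.\tag{10}$$
Let $q\in\{1,p\}$ and $r_I=\|d^I\|$. We have $|d^I_i|\le r_I^{1-1/q}(\hat sb_i)^{1/q}$, and the $b_i$ grow geometrically. Hence
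$$\sigma_I^{q+1}\le(q+1)\sum_j|d^I_j|\Bigl(\sum_{i\le j}|d^I_i|\Bigr)^q\lesssim r_I^{q-1}\hat s\,\pi_I.$$
Raise this to the power $2/(q+1)$, sum over $I$, and apply Hölder's inequality. We get $\sigma^{q+1}\lesssim r^{q-1}\hat s\pi$. Using both values of $q$, we obtain $\omega(\sigma)\lesssim(a+hr^{p-1})\hat s\pi=\pi$, which proves (10).

Call $I$ *active* if $\min I\le k$ and $I\in\mathcal D_i$ for some $i\ge k$. Such an interval belongs to $\mathcal D_k$ or contains $k$, so at most $2\ell$ intervals are active. For any other interval, the block $d^I$ already lies in $V_k$: either it is zero, or it does not enter the definition of $V_k$. We now correct $d$ in three stages.

*Stage 1.* To each active block add the vector
$$e^I_i=-\kappa\sum_{j\ge i}\gamma^{i-j}d^I_j,\qquad1\le i\le J.$$
Since $\kappa=1-\gamma^{-2}$, summing geometric series gives
$$\|e^I\|\le\sqrt\kappa\,\sigma_I,\qquad\sum_ib_i|e_i^I|\le2\kappa\pi_I,\qquad\mu_I:=Y_I(d^I+e^I)=\frac\kappa{\sqrt\ell}\sum_j\gamma^{-j}d_j^I.$$
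Thus $F^0$ grows by at most $2\kappa\pi$. The first-order change of the regularizer is $\langle d,e\rangle/\hat s\le2\kappa\pi$. By (10), its second-order change is $O(\kappa\sigma^2\pi/\varrho^2)=O(\kappa\pi)$.

*Stage 2.* In Case B, subtract $d_t\mathbf e_t$. The norm of the step does not grow, and $F^0$ grows by at most $\bar r\le2\kappa\pi$.

In Case A, add $d_t(q_{k+1}-\mathbf e_t)$. This vector has norm at most $\kappa\varrho$, so the regularizer grows by $O(\kappa\pi)$. For $I\ni k+1$, inequality (8) gives $\nu_Jz^I_J\le2|I|-1$ at $\bar y$. Hence $d^I_J=e^I_J=0$. Since $|d_t|\le1$, these coordinates remain unpenalized, and $F^0$ does not change.

*Stage 3.* For each active $I$, add
$$-\mu_I\nu_J^{-1}\mathbf e_J^I+\min\{\mu_I,0\}\,q_{\min I}.$$
Apart from $t$, this vector involves only the last coordinates of blocks, and these entries are nonpositive. So $\Pi$ does not grow. The total norm of the added vectors is
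$$O\Bigl(\sum_{I\text{ active}}|\mu_I|\Bigr)=O(\kappa\sigma)=O(\kappa\varrho).$$
Hence $\Omega^0$ grows by $O(\kappa\pi)$.

Let $d'$ be the result. It is a sum of inactive blocks, active blocks with zero load, multiples of $q_i$ with $i\le k$, and, in Case A, the vector $d_tq_{k+1}$. Therefore
$$d'\in V_{k+1},\qquad\|d'\|\lesssim\varrho,\qquad\Omega^0(d')-\Omega^0(d)\lesssim\kappa\pi.$$

*The term $\kappa\|x\|$.* Let $\|x-y\|=\tau\ge\varrho$. The subgradient inequality at $\bar y+d$ gives
$$F(y)-F(x)\le\pi+\omega'(r)(\tau+r)+\kappa\tau\lesssim\pi\tau/\varrho,$$
while $\omega(\tau)\ge\pi\tau^2/\varrho^2$. So the minimizer of the full model lies within the distance $O(\varrho)$ from $y$, and so does $T$. On this ball, $\kappa\|x\|$ varies by $O(\kappa\pi)$.

Hence the left-hand side of (3) is $O(\kappa\pi)$. By (9), its right-hand side is at least $c(\pi/2-O(\kappa\pi))$. For large $C_1$, this proves (3). $\square$

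### B.3 Completion of the Proof

We choose $U$ adaptively, by the usual resisting-oracle argument (Nemirovski & Yudin, 1983; Carmon et al., 2020). Let $\dim\mathbb E=(1+NJ)+N+1$.

After $k$ calls, $U$ is defined on the span $W_k\subset V_k$ of the vectors $d'$ used so far. When the next query $y$ arrives, we commit to mapping $W_k^\perp$ orthogonally to $y$. Then $U^Ty$ is determined and lies in $W_k$. We take $d'$ from Lemma 3, extend $U$ to $W_k+\mathbb Rd'$ in accordance with all commitments, and answer $y+Ud'$. Both function values are determined as well.

We treat $\bar x$ as one more query and then complete $U$. The dimension is large enough for all commitments, and $U^T\bar x\in V_N$.

By (8), $F(\bar x)\ge4N-t+\Pi\ge2N$. The minimizer is $x^*=4NU\mathbf e_t$, with $F^*=4N\kappa\le N$. Hence $F(\bar x)-F^*\ge N$. Since $F(0)=4N$, we have $D\le2R/\kappa$. The Lipschitz constant of $F$ is at most $2+2\sqrt N\,b_J\le\sqrt N(C\ln N/c)^{C/c}$.

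For general $L_p$ and $R$, replace $F(x)$ with $\frac{L_p}{p!}\tau^{p+1}F(x/\tau)$, where $\tau=R/(4N)$. This preserves (3) and gives the stated bounds. $\square$

## C. Proof of Theorem 2

### C.1 The Tree of Calls

The calls of Algorithm 2 form a tree, whose leaves are the calls that end in line 1. Assume (6). Since $\|\nabla F_S\|\le M$, Lemma 2 shows that Algorithm 1 cannot fail when $S$ is small enough. So the tree is finite.

Consider a node with input $(y,a,S)$ and output $u$. Put $g=\nabla F_S(y)$ for a leaf, and $g=\sum_iw_ig_i$ for an internal node, where $i$ refers to its children. Define
$$e=u-g,\qquad\hat y=y-Se,$$
$$P=\frac{F_S(\hat y)+\Theta_S(g)-\langle g,\hat y\rangle}S,\qquad\rho=\|\nabla F_S(\hat y)+e-a\|^2.$$
Thus $P$ measures the quality of the output, and $\rho$ that of the guess, for the objective $F+\langle e,\cdot\rangle$.

A nonnegative convex function $\Gamma$ with a $1$-Lipschitz gradient satisfies
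$$\|\nabla\Gamma(x)\|^2\le2\Gamma(x),\qquad\Gamma(x+d)\le2\Gamma(x)+\|d\|^2.\tag{11}$$
Consequently, at every node,
$$\|\nabla F_S(\hat y)-g\|\le\sqrt{2P},\qquad\bigl|\,\|u-a\|-\sqrt\rho\,\bigr|\le\sqrt{2P}.\tag{12}$$
At a leaf, smoothness of $F_S$ gives $P\le\|e\|^2/2$.

### C.2 One Level

A bar denotes the mean with the weights $w_i$, and $\operatorname{Var}(v_i)=\sum_iw_i\|v_i-\bar v\|^2$.

**Lemma 4.** *There is an absolute constant $C_2$, independent of $m$ and $n$, such that at every internal node*
$$\sum_iw_i\rho_i+\operatorname{Var}(u_i)+mP\le C_2X,\qquad X:=\frac\rho m+\sum_iw_iP_i+n^4\operatorname{Var}(e_i).$$

**Proof.** All constants in this proof are absolute. Multiplying $F$ by $s$, we may assume that $s=1$ and $S=1+t$. Put $\xi_i=e_i-e$, $r_i=u_i-a_i$, and
$$\Phi(x)=F_1(x-e)+\langle e,x\rangle+\frac{\|x-y\|^2}{2t},$$
$$\Gamma_i(x)=F_1(x-e)+\Theta_1(g_i)-\langle g_i,x-e\rangle.$$
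The minimizer of $\Phi$ is $z^\circ=y-t(\nabla F_S(\hat y)+e)$, so $\|z_0-z^\circ\|^2=t^2\rho$. The function $\Gamma_i$ satisfies (11), and $\Gamma_i(y_i-\xi_i)=P_i$. The difference $\Phi-\Gamma_i$ is a quadratic with Hessian $t^{-1}\mathrm{Id}$, and its gradient at $y_i$ is $r_i-\xi_i$. Therefore, for every $x$,
$$\Phi(z_i)-\Phi(x)\le2P_i+\|\xi_i-hr_i\|^2+\langle r_i-\xi_i,z_i-x\rangle+\frac{h^2}{2t}\|r_i\|^2.$$

Let $Q$ be the diameter of the set $\{z^\circ,z_0,\dots,z_{2n}\}$. For $x$ in this set, using $h=1/10$ and $t\ge1$, we get
$$\Phi(z_i)-\Phi(x)\le\langle r_i,z_i-x\rangle+\frac h4\|r_i\|^2+\chi_i,\tag{13}$$
where $\chi_i=2P_i+2\|\xi_i\|^2+Q\|\xi_i\|$. Put $d_i=z_i-z_{i-1}$ and
$$Z=\frac{\|z_0-z^\circ\|^2}{n^4}+\sum_iA_i\chi_i=\frac\rho{m^2}+\sum_iA_i\chi_i.$$

*The first $n$ steps.* Let $\tau_i=(i+1)/2$, $v_0=z_0$ and $v_i=z_{i-1}+\tau_id_i$. Then $v_i=v_{i-1}-h\tau_ir_i$. Add (13) for $x=z_{i-1}$ with the weight $\tau_i^2-\tau_i$, and for $x=z^\circ$ with the weight $\tau_i$. Since $\tau_i^2-\tau_i\le\tau_{i-1}^2$ and $\tau_1=1$, summation gives, for $k\le n$,
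$$\tau_k^2\bigl(\Phi(z_k)-\Phi(z^\circ)\bigr)+\frac{\|v_k-z^\circ\|^2}{2h}+\frac h4\sum_{i\le k}\tau_i^2\|r_i\|^2\le\frac{n^4Z}{2h}.$$
For $i\le n$, the points $z_i$ and $y_i$ are convex combinations of $v_0,\dots,v_n$. Hence
$$\sum_{i\le n}A_i\|r_i\|^2\lesssim Z,\qquad\Phi(z_n)-\Phi(z^\circ)\lesssim n^2Z,\qquad\|z_i-z^\circ\|+\|y_i-z^\circ\|\lesssim n^2\sqrt Z.\tag{14}$$

*The last $n$ steps.* For $n<i\le2n$, put
$$b_i=\frac2{\ell_i(\ell_i+1)(\ell_i+2)},\qquad B_i=A_i-2b_i\ge\frac1{3\ell_i^2},\qquad\tilde d_i=\beta_id_{i-1}.$$
Then $hr_i=\tilde d_i-d_i$ and $\tilde d_{n+1}=0$. For $n<i<2n$, direct computation gives
$$\begin{gathered}A_{i+1}-b_{i+1}=A_i,\qquad b_{i+1}\beta_{i+1}=b_i,\qquad A_i-A_{i+1}\beta_{i+1}=\frac{b_i}2,\\A_{i+1}\beta_{i+1}^2=B_i\Bigl(1+\frac3{\ell_i^2-4}\Bigr).\end{gathered}\tag{15}$$

Fix $k$ with $n<k\le2n$. Add (13) for $x=z_{i-1}$ with the weight $A_i-b_i$, and for $x=z_k$ with the weight $b_i$, over $n<i\le k$. The left-hand side telescopes to $(A_{n+1}-b_{n+1})(\Phi(z_k)-\Phi(z_n))$, which is at least $-CZ$ by (14).

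By (15), $h\sum_{n<j<i}b_jr_j=-b_i\tilde d_i$. Therefore
$$h\sum_ib_i\langle r_i,z_i-z_k\rangle=\sum_ib_i\langle\tilde d_i,d_i\rangle.$$
We also have
$$2h\langle r_i,d_i\rangle=\|\tilde d_i\|^2-\|d_i\|^2-h^2\|r_i\|^2,\qquad2\langle\tilde d_i,d_i\rangle=\|\tilde d_i\|^2+\|d_i\|^2-h^2\|r_i\|^2.$$
So the right-hand side equals
$$\sum_{n<i\le k}\Bigl(\frac{A_i\|\tilde d_i\|^2-B_i\|d_i\|^2}{2h}-\frac h4A_i\|r_i\|^2+A_i\chi_i\Bigr).$$
Using the last identity in (15) and $\sum_{\ell>m}3/(\ell^2-4)\le3/m\le\frac12$, we obtain
$$B_k\|d_k\|^2+\frac{h^2}2\sum_{n<i\le k}A_i\|r_i\|^2\le CZ+\frac12\max_{n<i\le2n}B_i\|d_i\|^2.$$
Since $k$ is arbitrary, for all $i>n$ we get
$$\sum_{j>n}A_j\|r_j\|^2\lesssim Z,\qquad\|d_i\|\lesssim\ell_i\sqrt Z,\qquad\|z_i-z_{2n}\|+\|y_i-z_{2n}\|\lesssim\ell_i^2\sqrt Z.\tag{16}$$

*Consequences.* By (14) and (16), $Q\lesssim n^2\sqrt Z$. Hence $Q\sum_iA_i\|\xi_i\|\lesssim n^2A\sqrt{Z\operatorname{Var}(e_i)}$, and the definition of $Z$ gives $mZ\lesssim X$.

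The first $n$ weights $w_i$ sum to at most $2m/n$. Thus $\operatorname{Var}(y_i)\le\sum_iw_i\|y_i-z_{2n}\|^2\lesssim mn^3Z$. Since $n\ge m^4$,
$$\sum_iw_i\|r_i\|^2\lesssim X,\qquad\operatorname{Var}(a_i)=\frac{\operatorname{Var}(y_i)}{t^2}\lesssim\frac X{m^2}.\tag{17}$$
Together with (12), this bounds $\sum_iw_i\rho_i$ and $\operatorname{Var}(u_i)$.

Next, by (15) and (16),
$$h\Bigl\|\sum_{i>n}A_ir_i\Bigr\|=\Bigl\|A_{2n}d_{2n}+\sum_{n<i<2n}\frac{b_i}2d_i\Bigr\|\lesssim\frac{\sqrt Z}m.$$
By the Cauchy–Schwarz inequality, $\|\sum_{i\le n}w_ir_i\|^2\lesssim mX/n$. Hence
$$\|\bar r\|^2\lesssim X/m.\tag{18}$$

It remains to bound $P$. Use $F_S(\hat y)\le F_1(\bar y-e)+\frac1{2t}\|\hat y-\bar y+e\|^2$, complete the square with $\hat y-\bar y+e-tg=-t\bar r$, and apply Jensen's inequality to $F_1$ and $\Theta_1$. This gives
$$SP\le\sum_iw_i\Gamma_i(y_i)+\sum_iw_i\langle g_i,y_i-\bar y\rangle+\frac t2\|\bar r\|^2.$$
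The first sum is $O(X)$ by (11). We have $g_i=r_i-\xi_i+a_i-e$ and $y_i-\bar y=-t(a_i-\bar a)$. So the second sum is at most $-t\sum_iw_i\langle r_i-\xi_i,a_i-\bar a\rangle$, which is $O(tX/m)$ by (17). By (18) and $S\ge t\ge m$, we conclude that $P\lesssim X/m$. $\square$

### C.3 The Whole Tree

Fix an integer $m\ge\max\{6,2C_2\}$. The number $n=n(p,\eta)$ is chosen below. Put
$$\lambda=\frac{\lambda_0}{n^4},\qquad S_0=\frac{C_3R^2}{\lambda\varepsilon},\qquad\zeta=\frac R{S_0},$$
where the absolute constant $\lambda_0$ is small and $C_3$ is large. Take the least positive integers $J$ and $K$ satisfying the first and third conditions in (6). Then $J=O(\mathcal L)$ and $K=O(1)$, with constants depending on $p$ and $\eta$. The second condition in (6) holds for small $c_0$.

Let $W_v$ be the product of the weights $w_i$ on the path from the root to the node $v$. Put
$$\mathcal U=\sum_{\text{leaves}}W_v\|u_v\|^2,\quad\mathcal E=\sum_{\text{leaves}}W_v\|e_v\|^2,\quad\mathcal R=\sum_{\text{all }v}W_v\rho_v,\quad\mathcal P=\sum_{\text{all }v}W_vP_v.$$
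Each $u_v$ is the weighted mean of the outputs of its children. Therefore
$$\mathcal U=\|u_{\rm root}\|^2+\sum_{\text{internal }v}W_v\operatorname{Var}_v(u_i),$$
and the same identity holds for $\mathcal E$ and $e$.

Sum the inequalities of Lemma 4 with the weights $W_v$. Since $m\ge2C_2$, and $P_v\le\|e_v\|^2/2$ at the leaves, we obtain
$$\mathcal U-\|u_{\rm root}\|^2+\mathcal R+\mathcal P\lesssim\rho_{\rm root}+n^4\mathcal E.$$
At the root, $a=0$ and $\|\nabla F_{S_0}(x_0)\|\le\zeta$. Hence $\sqrt{\rho_{\rm root}}\le\zeta+2\sqrt{\mathcal E}$. With (12), this yields
$$\mathcal U+\mathcal R+\mathcal P\lesssim\zeta^2+n^4\mathcal E.$$
The constant here does not depend on the depth of the tree.

By Lemma 2, $\mathcal E\le9\lambda(\mathcal U+\mathcal E+\zeta^2)$. So, for small $\lambda_0$,
$$\mathcal U+\mathcal R+\mathcal P+\mathcal E\lesssim\zeta^2.$$

A node $v$ of depth $|v|=j$ has the parameter $S_j=S_0/(1+t)^j$. Put $G_v=\|\nabla F_{S_j}(y_v)\|+\zeta$. By (12),
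$$G_v\le\|u_v\|+2\|e_v\|+\sqrt{2P_v}+\zeta,\qquad\|a_v\|\le\|u_v\|+\sqrt{\rho_v}+\sqrt{2P_v}.$$
Jensen's inequality now gives, for every $j$,
$$\sum_{|v|=j}W_v\bigl(G_v^2+\|a_v\|^2\bigr)\lesssim\zeta^2.\tag{19}$$

*Accuracy.* If $|v|=j\ge1$, then $y_v$ differs from the point of its parent by $-(S_{j-1}-S_j)a_v$. By (19) and Minkowski's inequality,
$$\sum_{\text{leaves}}W_v\|y_v-x_0\|^2\lesssim S_0^2\zeta^2=R^2.$$
Averaging the last bound of Lemma 2 over the leaves, we get
$$F(\bar x)-F^*\lesssim\zeta R+\frac{S_0\zeta^2}\lambda\le\frac{2\varepsilon}{C_3}.$$
Thus $F(\bar x)-F^*\le\varepsilon$ for large $C_3$.

*Complexity.* As in Kovalev & Gasnikov (2022), we charge the work to a sum of squared gradients. Put
$$\theta=\min\Bigl\{\frac2{3p+1}+\eta,\frac2{3p}\Bigr\},\qquad b=\theta(p-1),\qquad q=\frac b{2-b}\le\frac{p-1}{2p+1}<\frac12.$$
Since $w_i\ge A_i$, we have $\sum_iw_i^{-q}\lesssim n^{1+2q}$. Therefore, with $C=C(p)$, Hölder's inequality and (19) give
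$$\sum_{|v|=j}G_v^b\le\Bigl(\sum_{|v|=j}W_vG_v^2\Bigr)^{b/2}\Bigl(\sum_{|v|=j}W_v^{-q}\Bigr)^{1-b/2}\lesssim\zeta^b\bigl(Cn^{1+b/2}\bigr)^j.$$

By Lemma 2, every internal node of depth $j$ satisfies $2^{p-1}HS_j^pG_v^{p-1}/c>1$. Also, $S_j\le S_0(m/n^2)^j$. So the number of such nodes is at most
$$\sum_{|v|=j}\Bigl(\frac{2^{p-1}HS_j^pG_v^{p-1}}c\Bigr)^\theta\lesssim\Bigl(\frac{HS_0R^{p-1}}c\Bigr)^\theta\Bigl(C'n^{1-\theta(3p+1)/2}\Bigr)^j,$$
where $C'=C'(p)$. The exponent of $n$ is negative. Choose $n\ge m^4$ so that the last bracket is at most $1/2$.

Then the number of internal nodes is $O(\mathcal L\,(L_pR^{p+1}/\varepsilon)^\theta)$. Each of them has $2n$ children, and each node makes at most $KJ=O(\mathcal L)$ steps. This proves the theorem. $\square$

## D. Proof of Theorem 3

*Upper bound in the first two rows.* Let $x_{k+1}$ be a $c$-step from $x_k$ with $H=p$ and $s=+\infty$. The method is monotone, and $\Delta_k=F(x_k)-F^*\le MD\le1$. Use (1) and (2) with the trial point $x_k+\tau(x^*-x_k)$, where $\tau\in[0,1]$. We get
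$$(1+c)(\Delta_k-\Delta_{k+1})\ge\tau\Delta_k-\tau^{p+1}.$$
For $\tau=(\Delta_k/2)^{1/p}$ this gives $\Delta_k-\Delta_{k+1}\ge\frac18\Delta_k^{1+1/p}$. Hence $\Delta_k\lesssim k^{-p}$.

*Lower bound in the first two rows.* Apply Theorem 1 with $L_p=1$ and $R=c/C$, so that $D\le1$. Take $N$ to be a small multiple of $(c^{p+1}/\varepsilon)^{1/p}$. For the values of $c$ in these rows and small $\varepsilon$, the hard problem has $M\le1$, and the error exceeds $\varepsilon$.

*Upper bound in the third row.* For every $\eta>0$, we have $c\le c_0/\mathcal L$ when $\varepsilon$ is small. A $c$-step is then also a $(c_0/\mathcal L)$-step, and Theorem 2 applies with $R=1$.

*Lower bound in the third row.* This holds even for exact steps, by the classical construction of Nemirovski & Yudin (1983). Use the normalization of Section B. Let $a_i=3(2N+1-i)$ for $1\le i\le2N$, and put
$$F(x)=\psi(x)=\max\bigl\{\|U^Tx-a\|_\infty,\ \|x\|-\|a\|\bigr\},$$
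where $U$ has $2N$ orthonormal columns. This function is $1$-Lipschitz, so exact steps have length at most $1$.

Suppose that a query is orthogonal to all columns after the first $k$. Then, within the distance $1$ from it, $F$ depends only on the first $k+1$ columns. So we can choose one column per call, orthogonal to all queries made so far, and choose the remaining columns orthogonal to $\bar x$ as well.

Then $F^*=0$, $F(\bar x)\ge a_{N+1}=3N$, and $D\lesssim N^{3/2}$. Rescaling to $L_p=D=1$ as in Section B.3 gives $M\le1$ and $F(\bar x)-F^*\gtrsim N^{-(3p+1)/2}$. $\square$
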